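# A SHORT PROOF OF THE LIMIT THEOREM FOR EFFICIENT RANDOMIZED-ADAPTIVE DESIGNS

Claude

*Autonomous unpublished manuscript*

Hu, Zhang and He (2009) proved that the allocation proportion of their efficient randomized-adaptive design (ERADE) has the same normal limit as the estimated target proportion, and they obtained almost sure rates for both. We give a short proof of their whole theorem under their hypotheses: the estimators have an almost sure Bahadur-type representation with finite variance, and the target is a continuous function with values in $(0,1)$. The target needs only one derivative at the true parameter. The proof rests on one inequality, which bounds the proportion on each treatment, up to $O(n^{-1}\log n)$, by its estimated target at an earlier time asymptotic to $n$. Classical facts about sums of i.i.d. variables then finish the argument.

*Key words and phrases.* Response-adaptive randomization, biased coin design, Anscombe's theorem, last exit time, asymptotic efficiency.

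## 1. Introduction

A response-adaptive trial steers its allocation toward a target proportion that is estimated as the trial proceeds. For a given target, less variable allocations give more powerful tests [Hu and Rosenberger (2003)], and the asymptotic allocation variance has a lower bound of Cramér–Rao type [Hu, Rosenberger and Zhang (2006)]. Hu, Zhang and He (2009) reached this bound with the ERADE, an extension of the biased coin of Efron (1971). Their main theorem says that the allocation proportion and the estimated target $\hat\rho_n$ differ by $o_P(n^{-1/2})$. It also gives central limit theorems and iterated logarithm rates.

The original proof goes back to the last time $l$ at which a treatment was not above its estimated target, and bounds the increment of an auxiliary process between $l$ and $n$. The hard step is to show that the drift of the coin, which is proportional to $n-l$, absorbs the movement $l(\hat\rho_l-\hat\rho_n)$ of the target. That movement is expanded into martingale increments, which are controlled at all lags by a dyadic maximal inequality. The limit theory of the estimators is imported from two earlier papers.

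Later work has widened the scope of the theorem. Alkhnefr, Hu and Zhai (2025) treat several arms, and Baldi Antognini, Frieri and Zagoraiou (2026) treat nonparametric targets. The closest work to ours is that of Yagouti, Degenne and Kaufmann (2026). They isolate the property of the coin that matters, carry the original increment analysis over to several arms, and obtain normality from the martingale central limit theorem. Zhang (2026) covers a much larger class of designs, under moments of order $2+\varepsilon$, by stochastic approximation and Gaussian approximation.

In this paper we remove the hard step. We compare the allocation proportion with the estimated target *at the last exit time* $\tau$. This comparison involves only the coin and the convergence of $\hat\rho_n$, and it shows at once that $\tau/n\to1$. Nothing more about $\tau$ is needed. The usual proof of asymptotic normality of an estimator with a random sample size, due to Anscombe (1952) and Rényi (1957), gives the same first-order expansion at every random time asymptotic to $n$. Thus the argument that gives normality of the estimators also gives efficiency of the design.

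Several ingredients are borrowed. The last exit time, and the device of showing that $\hat\rho_n$ converges before identifying its limit, come from Hu, Zhang and He (2009). The one-sided condition (2.3) below, and the use of the sum over treatments to get two-sided bounds, appear in Yagouti, Degenne and Kaufmann (2026). The reduction of adaptively collected responses to i.i.d. samples is standard [Melfi and Page (2000)]. The contribution here is Lemma A.1 and the resulting reduction of efficiency to Anscombe's argument.

Section 2 states the design and the theorems. Section 3 compares the proofs and comments on scope. The complete proof is in the Appendix.

## 2. Efficient randomized-adaptive designs

*General framework.* Patients arrive one at a time, receive treatment 1 or 2, and respond immediately. Let $X_{m,k}$ be the indicator that patient $m$ receives treatment $k$, and put $N_{m,k}=\sum_{j\le m}X_{j,k}$. Let $\mathcal F_m$ be generated by the first $m$ assignments and observed responses, and put
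$$p_{m+1,k}=\mathsf P(X_{m+1,k}=1\mid\mathcal F_m).$$
Given the past and an assignment to treatment $k$, the new response has a fixed distribution $P_k$ with parameter $\boldsymbol\theta_k\in\mathbb R^d$. Write $\boldsymbol\Theta=(\boldsymbol\theta_1,\boldsymbol\theta_2)$. The target proportion for treatment 1 is $v=\rho(\boldsymbol\Theta)$.

The estimator $\hat{\boldsymbol\theta}_{m,k}$ is computed from the responses on treatment $k$, so it changes only when that treatment is assigned. Almost surely on $\{N_{m,k}\to\infty\}$, it satisfies
$$\hat{\boldsymbol\theta}_{m,k}=N_{m,k}^{-1}\sum_{j=1}^mX_{j,k}\boldsymbol\xi_{j,k}+o(N_{m,k}^{-1/2}),\tag{2.1}$$
where $\boldsymbol\xi_{j,k}$ is a fixed function of the response of patient $j$ to treatment $k$. Both conventions, on updating and on the almost sure remainder, are those used in the original proof.

*The design.* Put $\hat{\boldsymbol\Theta}_m=(\hat{\boldsymbol\theta}_{m,1},\hat{\boldsymbol\theta}_{m,2})$ and $\hat\rho_m=\rho(\hat{\boldsymbol\Theta}_m)$, and fix $0\le\alpha<1$. An initial stage places $m_0\ge1$ patients on each treatment. For $m\ge2m_0$, the ERADE uses
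$$p_{m+1,1}=\begin{cases}\alpha\hat\rho_m,&N_{m,1}/m>\hat\rho_m,\\ \hat\rho_m,&N_{m,1}/m=\hat\rho_m,\\ 1-\alpha(1-\hat\rho_m),&N_{m,1}/m<\hat\rho_m.\end{cases}\tag{2.2}$$
Write $(\hat\rho_{m,1},\hat\rho_{m,2})=(\hat\rho_m,1-\hat\rho_m)$ and $(v_1,v_2)=(v,1-v)$. We use (2.2) only through the implication
$$N_{m,k}>m\hat\rho_{m,k}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k},\qquad k=1,2.\tag{2.3}$$

**Condition A.** For each $k$, $\mathsf E\boldsymbol\xi_{1,k}=\boldsymbol\theta_k$ and $\mathsf E\|\boldsymbol\xi_{1,k}\|^2<\infty$.

**Condition B.** The function $\rho:\mathbb R^{2d}\to(0,1)$ is continuous, and is differentiable at $\boldsymbol\Theta$.

Hu, Zhang and He (2009) assume two derivatives at $\boldsymbol\Theta$. As in Zhang (2026), one is enough. Let $\mathbf g$ be the gradient of $\rho$ at $\boldsymbol\Theta$, and set
$$\mathbf V_k=\operatorname{Var}(\boldsymbol\xi_{1,k}),\qquad \mathbf V=\operatorname{diag}(\mathbf V_1/v_1,\mathbf V_2/v_2),\qquad \sigma^2=\mathbf g'\mathbf V\mathbf g.$$

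**Theorem 2.1** [Hu, Zhang and He (2009)]. *In the framework above, let Conditions A and B hold. Then the ERADE satisfies*
$$N_{n,1}-n\hat\rho_n=o_P(\sqrt n),\tag{2.4}$$
$$\sqrt n(\hat{\boldsymbol\Theta}_n-\boldsymbol\Theta)\xrightarrow{D}\mathrm N(\mathbf 0,\mathbf V),\qquad \sqrt n(N_{n,1}/n-v)\xrightarrow{D}\mathrm N(0,\sigma^2).\tag{2.5}$$
*Moreover, with $\lambda_n=\sqrt{n^{-1}\log\log n}$, almost surely*
$$\hat{\boldsymbol\Theta}_n-\boldsymbol\Theta=O(\lambda_n),\qquad N_{n,1}-n\hat\rho_n=O(n\lambda_n),\qquad N_{n,1}-nv=O(n\lambda_n).\tag{2.6}$$

Let $I_k$ denote the Fisher information matrix for $\boldsymbol\theta_k$.

**Theorem 2.2** [Hu, Zhang and He (2009)]. *If in addition $\mathbf V_k=I_k^{-1}$ for $k=1,2$, then the limiting allocation variance in (2.5) equals*
$$\mathbf g'\operatorname{diag}\big((v_1I_1)^{-1},(v_2I_2)^{-1}\big)\,\mathbf g,$$
*which is the Cramér–Rao bound of Hu, Rosenberger and Zhang (2006).*

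**Remark 2.1.** The proof turns on the almost sure inequality
$$N_{n,k}\le n\hat\rho_{\tau,k}-c\,(n-\tau)+O(\log n).$$
Here $c>0$, and $\tau$ is the last time up to $n$ at which treatment $k$ was at most $\log n$ patients above its estimated target. At scale $n$, the inequality forces $\tau/n\to1$. After that, the term $c(n-\tau)$ is discarded.

**Example 1** (*Efron's biased coin*). If $\rho\equiv1/2$, the sum on the right of (A.1) below vanishes. Lemma A.1 then gives $N_{n,1}-n/2=O(\log n)$ almost surely.

## 3. Concluding remarks

Compared with the original proof, the Appendix needs no auxiliary process, no dyadic maximal inequality, no decomposition of $l(\hat\rho_l-\hat\rho_n)$ and no second-order expansion. It uses no martingale central limit theorem or martingale law of the iterated logarithm; martingales enter through one application of the Azuma–Hoeffding inequality. The consistency, rate and normality of $\hat{\boldsymbol\Theta}_n$, which the original takes from Hu and Zhang (2004) and Hu, Rosenberger and Zhang (2006), are proved along the way.

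The number of treatments plays no role. The same proof applies to $K$ treatments, provided (2.1), (2.3) and Condition A hold for each, and the target is a continuous map into the strictly positive probability vectors that is differentiable at $\boldsymbol\Theta$. These are the designs studied by Yagouti, Degenne and Kaufmann (2026). The proof does use a drift bounded away from zero, so it does not cover the continuous allocation rules of Zhang (2026).

## APPENDIX: PROOFS

We use only the following classical facts.

* *The Azuma–Hoeffding inequality* [Azuma (1967)]. If a martingale $M$ has increments bounded by 1 in absolute value, then $\mathsf P(M_n-M_l>x)\le\exp\{-x^2/(2(n-l))\}$ for $l<n$ and $x>0$.
* *Sums of i.i.d. vectors.* Let $\mathbf S(j)$ be the partial sums of centered i.i.d. vectors with finite covariance matrix $\boldsymbol\Sigma$. Then $\mathbf S(j)/j=O(\lambda_j)$ a.s. (law of the iterated logarithm), $\mathbf S(j)/\sqrt j\xrightarrow{D}\mathrm N(\mathbf 0,\boldsymbol\Sigma)$ (central limit theorem), and $\mathsf P(\max_{i\le j}\|\mathbf S(i)\|>x)\le j\operatorname{tr}(\boldsymbol\Sigma)/x^2$ (Kolmogorov's inequality).

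Constants in almost sure $O(\cdot)$ terms may depend on the sample path.

**Lemma A.1.** *Assume (2.3), and suppose that for each $k$ the sequence $\hat\rho_{n,k}$ converges a.s. to a possibly random limit $u_k>0$. Then there are random integers $\tau_{n,k}\le n$ such that, almost surely, $\tau_{n,k}/n\to1$ and*
$$\max_k\Big|\frac{N_{n,k}}n-\hat\rho_{n,k}\Big|\le\sum_k\big|\hat\rho_{\tau_{n,k},k}-\hat\rho_{n,k}\big|+O\Big(\frac{\log n}n\Big).\tag{A.1}$$

**Proof.** Fix $k$, and consider the martingale $M_n=\sum_{m\le n}(X_{m,k}-p_{m,k})$. For $l<n$, the Azuma–Hoeffding inequality shows that
$$M_n-M_l\le\sqrt{8(n-l)\log n}\tag{A.2}$$
fails with probability at most $n^{-4}$. By the Borel–Cantelli lemma, almost surely (A.2) holds for all large $n$ and all $l\le n$. The rest of the proof is pathwise.

For $\log n\ge2m_0$, define
$$\tau=\tau_{n,k}=\max\{m:\ 2m_0\le m\le n,\ \ N_{m,k}\le m\hat\rho_{m,k}+\log n\}.$$
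The set contains $\lfloor\log n\rfloor$, so $\tau\to\infty$. Put $c=c_k=(1-\alpha)u_k/3>0$. Since $\alpha\hat\rho_{m,k}\to u_k-3c$ and $\hat\rho_{\tau,k}\to u_k$, (2.3) gives, for all large $n$,
$$p_{m+1,k}\le\alpha\hat\rho_{m,k}\le\hat\rho_{\tau,k}-2c\qquad(\tau<m<n).$$
Also $p_{\tau+1,k}\le1$, and $\hat\rho_{\tau,k}-2c>0$ for large $n$. Hence
$$\begin{aligned}N_{n,k}&=N_{\tau,k}+\sum_{m=\tau}^{n-1}p_{m+1,k}+(M_n-M_\tau)\\&\le\tau\hat\rho_{\tau,k}+\log n+1+(n-\tau)(\hat\rho_{\tau,k}-2c)+\sqrt{8(n-\tau)\log n}\\&\le n\hat\rho_{\tau,k}-c(n-\tau)+O(\log n),\end{aligned}$$
where the last line uses $\sqrt{8ab}\le ca+2b/c$. In terms of $D_{n,k}=N_{n,k}/n-\hat\rho_{n,k}$, this reads
$$D_{n,k}+c_k\Big(1-\frac{\tau_{n,k}}n\Big)\le\hat\rho_{\tau_{n,k},k}-\hat\rho_{n,k}+O\Big(\frac{\log n}n\Big).\tag{A.3}$$

The right side of (A.3) tends to 0, and $\sum_kD_{n,k}=0$. Summing over $k$ therefore gives $\tau_{n,k}/n\to1$ for each $k$. The identity $\sum_kD_{n,k}=0$ also gives $\max_k|D_{n,k}|\le\sum_k\max(D_{n,k},0)$, so (A.1) follows from (A.3). □

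**Proof of Theorem 2.1.** The hypotheses and conclusions depend only on the joint law of the assignments and observed responses. We may therefore generate the trial as follows [the reward-stack model; see Lattimore and Szepesvári (2020), Section 4.6]. For each $k$, draw in advance an i.i.d. list from $P_k$, independently of the other list and of the randomization. Give the $i$th entry of list $k$ to the $i$th patient assigned to treatment $k$. The next unused entry is independent of the past and of the current assignment, so the trial has the required law.

Let $\mathbf S_k(j)$ be the sum of the values of $\boldsymbol\xi-\boldsymbol\theta_k$ over the first $j$ entries of list $k$. Then $\mathbf S_1$ and $\mathbf S_2$ are independent centered random walks, and (2.1) becomes
$$\hat{\boldsymbol\theta}_{n,k}-\boldsymbol\theta_k=\frac{\mathbf S_k(N_{n,k})}{N_{n,k}}+o(N_{n,k}^{-1/2})\qquad\text{a.s. on }\{N_{n,k}\to\infty\}.\tag{A.4}$$

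*Consistency.* If $N_{n,k}\to\infty$, then $\hat{\boldsymbol\theta}_{n,k}\to\boldsymbol\theta_k$ a.s. by (A.4). Otherwise $\hat{\boldsymbol\theta}_{n,k}$ is eventually constant. So $\hat{\boldsymbol\Theta}_n$ converges a.s., and by Condition B each $\hat\rho_{n,k}$ has a limit $u_k>0$. Lemma A.1 gives $N_{n,k}/n\to u_k$. Thus both counts tend to infinity, $\hat{\boldsymbol\Theta}_n\to\boldsymbol\Theta$, and
$$N_{n,k}/n\to v_k\qquad\text{a.s.}\tag{A.5}$$

*Almost sure rates.* By (A.4), (A.5) and the law of the iterated logarithm, $\hat{\boldsymbol\Theta}_n-\boldsymbol\Theta=O(\lambda_n)$. Differentiability gives $\hat\rho_n-v=O(\lambda_n)$. Since $\tau_{n,k}/n\to1$, also $\hat\rho_{\tau_{n,k}}-v=O(\lambda_n)$. The right side of (A.1) is therefore $O(\lambda_n)$, and (2.6) follows.

*Weak limits.* Let $t_n$ be any random integers with $t_n/n\to1$ a.s. Fix $k$, and put $\nu_n=N_{t_n,k}$ and $j_n=\lfloor nv_k\rfloor$. By (A.5), $\nu_n/n\to v_k$ a.s. Following Anscombe and Rényi, apply Kolmogorov's inequality on each side of the deterministic index $j_n$. For $\varepsilon,\delta>0$, this gives
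$$\mathsf P\big(\|\mathbf S_k(\nu_n)-\mathbf S_k(j_n)\|>\varepsilon\sqrt n\big)\le\mathsf P(|\nu_n-j_n|>\delta n)+\frac{2\delta\operatorname{tr}(\mathbf V_k)}{\varepsilon^2}.$$
No independence or stopping time property of $\nu_n$ is needed. Letting $n\to\infty$ and then $\delta\to0$, we get $\mathbf S_k(\nu_n)=\mathbf S_k(j_n)+o_P(\sqrt n)$.

By the central limit theorem and the independence of the two walks,
$$\mathbf Z_n:=\Big(\frac{\mathbf S_1(\lfloor nv_1\rfloor)}{v_1\sqrt n},\ \frac{\mathbf S_2(\lfloor nv_2\rfloor)}{v_2\sqrt n}\Big)\xrightarrow{D}\mathrm N(\mathbf 0,\mathbf V).$$
Since (A.4) holds almost surely, it may be evaluated at time $t_n$. Together with the differentiability of $\rho$, it yields
$$\sqrt n(\hat{\boldsymbol\Theta}_{t_n}-\boldsymbol\Theta)=\mathbf Z_n+o_P(1),\qquad\sqrt n(\hat\rho_{t_n}-v)=\mathbf g'\mathbf Z_n+o_P(1).\tag{A.6}$$

The vector $\mathbf Z_n$ does not depend on the choice of $t_n$. Taking $t_n=\tau_{n,k}$ and $t_n=n$ and subtracting, we find $\hat\rho_{\tau_{n,k}}-\hat\rho_n=o_P(n^{-1/2})$. By (A.1), this proves (2.4). Finally, (2.4) and (A.6) with $t_n=n$ give (2.5). □

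**Proof of Theorem 2.2.** Substitute $\mathbf V_k=I_k^{-1}$ in $\sigma^2=\mathbf g'\mathbf V\mathbf g$. □
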